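# How many projection directions does a forest of randomized partition trees need?

Claude

*Autonomous unpublished manuscript*

**Abstract** Forests of randomized partition trees (RPTs) are used for exact maximum inner product search. Keivani, Sinha and Ram proposed that all trees on $n$ points draw their directions from one bucket of size $O(\log n)$. We determine how far such sharing can go when the directions are independent of the data and each tree, taken alone, behaves as an RPT. The goal is to match $L$ independent trees: whenever one tree succeeds with probability $p\ge 1/L$, a forest of $O(1/p)$ trees should succeed with constant probability. For $2\le L\le n^{0.85}$, this requires $\Theta(L\log n)$ distinct directions, already in three dimensions. Thus the bucket saves only a constant factor in the worst case. In contrast, if each direction is a random signed sum of bucket vectors, then $O(\log L\log n)$ vectors suffice on every data set. In dimension at least $\sqrt n$, we prove that no scheme of this kind can work in a subspace of smaller order.

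**Keywords** Maximum inner product search · Nearest neighbor search · Random projection trees · Lower bounds · Hypercontractivity

## 1 Introduction

Maximum inner product search (MIPS) is the retrieval step of many recommender systems and of classifiers with large label sets. Given a set $S\subset\mathbb R^d$ of $n$ points and a query $q$, it asks for

$$x^*=\arg\max_{x\in S}q^\top x. \tag{1}$$

Several transformations reduce it to nearest neighbor search (Shrivastava and Li 2014; Bachrach et al. 2014; Neyshabur and Srebro 2015). Keivani et al. (2018) combine these with the randomized partition trees (RPTs) of Dasgupta and Sinha (2015). If one tree finds $x^*$ with probability $p$, then about $1/p$ independent trees are needed.

Every direction in such a forest is a $d$-dimensional vector that must be stored and multiplied with queries. Keivani et al. reduce this cost in two ways. Their RPTS uses one direction per level, so $L$ trees need $O(L\log n)$ directions. Their RPTB draws the directions of all trees from a common bucket of $c\log n$ vectors.

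They show that a single RPTB tree fails as often as an RPT, and that two trees rarely receive the same sequence of directions. Their experiments show little loss of accuracy. Neither theoretical statement, however, bounds the failure probability of the *forest*. This leaves two questions:

- How large must the bucket be for the forest to match independent trees on every data set?
- Can another way of sharing do better, and what is the limit?

We answer both for *faithful* forests, in which the directions are independent of the data, each tree alone behaves as an RPT, and different trees may depend on each other arbitrarily. We say that a scheme *matches $L$ independent trees* if $O(1/p)$ of its trees suffice whenever $p\ge1/L$. Let $2\le L\le n^{0.85}$.

1. **Reusing directions does not help in the worst case.** A faithful scheme needs $\Omega(L\log n)$ distinct directions, so RPTS is optimal (Theorem 1). In particular, for fixed $c$ and large $n$, there is an instance in $\mathbb R^3$ on which $O(c)$ independent trees succeed with probability $0.99$, while $n^{0.85}$ RPTB trees fail with probability $0.99$.
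2. **Adding directions helps exponentially.** If each level uses a signed sum of $O(\log L)$ bucket vectors, a bucket of size $O(\log L\log n)$ suffices for every instance and every $d$ (Theorem 3).
3. **This is the limit.** For $d\ge\sqrt n$, the directions of any faithful scheme that matches $L$ independent trees span a space of dimension $\Omega(\log L\log n)$ (Theorem 5).

In high dimension, a bucket of $c\log n$ vectors is therefore worth $O(c)$ independent trees when used as in RPTB, and $e^{\Theta(c)}$ when used optimally.

Section 2 reviews earlier work and fixes the model. Section 3 proves the lower bound for reuse. Section 4 presents and analyzes the new scheme, and Sect. 5 proves its optimality. Section 6 discusses limitations and open questions.

## 2 Background and related work

### 2.1 Existing ways of sharing random projections

For locality sensitive hashing (LSH), reuse works very well. Building on Dahlgaard et al. (2017), Christiani (2019) shows that, for fixed collision probabilities, a pool of $O(\log^2n)$ hash functions can serve polynomially many tables. There, each hash function keeps or separates the query and its neighbor regardless of the other data. An RPT splits at fractiles of the data, so the effect of a direction depends on all earlier splits. Our first result shows that no analogue of the LSH theorem holds for RPTs.

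For trees, one direction per level is also used by Hyvönen et al. (2016). Sparse directions (Sinha and Keivani 2017) and fast rotations (Ram and Sinha 2019) make each tree cheaper, which is a different question from dependence between trees. One can also first reduce the dimension (Johnson and Lindenstrauss 1984), but the usual guarantee for the exact solution then depends on the gap to the second best point. Our upper bound needs no gap. Bazzani and Dasgupta (2026) prove lower bounds for search in a single axis-parallel tree. We know of no earlier lower bound for RPT forests with shared directions.

Our upper bound rests on a sampling theorem for rare events. Its closest predecessor is due to Klartag and Regev (2011), who show that a random subspace of dimension $d/2$ samples any subset of the sphere of measure at least $\exp(-cd^{1/3})$. Like them, we use hypercontractivity in the manner of Kahn et al. (1988). We need to sample tuples of directions, using sparse sums, with a bound independent of $d$. The sums are a balanced CountSketch (Charikar et al. 2002) of the bucket. The optimal bound comes from combining hypercontractivity with standard Gaussian decoupling and a moment inequality in the style of Rosenthal (1970).

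### 2.2 Randomized partition trees

Fix a leaf size $n_0\ge4$. A *rule* is a pair $(u,\beta)$, consisting of a direction $u$ and a fractile $\beta\in[1/4,3/4]$. A node with $l>n_0$ points takes $v$ to be the $\lceil\beta l\rceil$-th smallest of their projections on $u$. A point or query $x$ goes left if $u^\top x\le v$, and right otherwise.

The children have sizes within $1$ of $\beta l$ and $(1-\beta)l$, and each has at least $\lfloor l/4\rfloor$ points. A node at depth $i$ has fewer than $(3/4)^in+4$ points, so the depth is at most

$$k=\lceil\log_{4/3}n\rceil .$$

In an RPT, all directions and fractiles are independent and uniform. The length of $u$ is irrelevant, so we may take it to be a standard Gaussian vector.

An *instance* is a pair $(S,q)$ with a unique solution $x^*$. A tree *succeeds* if the leaf of $q$ contains $x^*$, and a forest succeeds if one of its trees does. We write $p=p(S,q)$ for the success probability of one RPT. It is unchanged by rotating the instance.

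Our upper bound applies after any transformation from MIPS to nearest neighbor search. Our lower bounds use unit vectors, for which the two problems coincide. The transformations T1–T3 of Keivani et al. only append zero coordinates to unit vectors, so the lower bounds hold under each of them.

### 2.3 Faithful forests

We specify a tree by drawing in advance a rule for every node of a complete binary tree with $k$ levels.

**Definition 1** A random forest is *faithful* if its rules are independent of the instance and, along each fixed path of each fixed tree, the $k$ directions and $k$ fractiles are independent and uniform. Its *rank* is the dimension of the span of all its directions.

RPT, RPTS and RPTB (with a bucket of size at least $k$) are faithful. The rank is the number of $d$-dimensional inner products from which all projections of a query can be obtained as linear combinations. Bounds on the rank or on the number of directions are assumed to hold almost surely.

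The *rule sequence* of $q$ in a tree consists of the $k$ rules on its path, continued to the left after its leaf is reached. Whether $q$ follows a given path depends only on the rules on that path, and every sequence of rules determines exactly one path. Summing over paths shows that the rule sequence in a faithful forest is independent and uniform. So each tree succeeds with probability $p$, as Keivani et al. observed for RPTS and RPTB.

**Definition 2** Fix a constant $\Lambda\ge2$. A *scheme* specifies a faithful forest for each number of trees. It *matches $L$ independent trees* if, on every instance with $p\ge1/L$, its forest of $\lceil\Lambda/p\rceil$ trees succeeds with probability at least $1/2$.

In the lower bounds, $n$ is sufficiently large, and $C,C_1,c_0,c_1$ are positive constants depending only on $n_0$.

## 3 Limits of reusing projection directions

### 3.1 A family of hard instances

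All our examples have three kinds of data points: the *target* $x^*$, a set of $m$ *decoys*, and a *screen* of $n-m-1$ points hidden behind the target. Splits through the screen never separate the query from the target, and they may remove decoys. The search becomes hard if the decoys outlast the screen.

Fix $a>0$ and distinct nonzero vectors $y_1,\dots,y_m$ orthogonal to $e_1$ and $e_d$. For $\eta>0$ and $z\perp e_d$, let

$$\psi(z)=\frac{e_d+\eta^2z}{\sqrt{1+\eta^4\|z\|^2}} .$$

The query is $\psi(e_1/\eta)$ and the target is $\psi(0)$. The decoys are the points $\psi(y_j)$. The screen consists of $\psi(-a(1+j\eta)e_1)$ for $1\le j\le n-m-1$.

For a direction $g$, put $\sigma=\operatorname{sign}(g^\top e_1)$ and assign *heights* as follows.

| query | target | decoy $j$ | screen |
|---|---|---|---|
| $+\infty$ | $0$ | $\sigma g^\top y_j$ | $-a\lvert g^\top e_1\rvert$ |

Within the screen, a larger index counts as lower.

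**Lemma 1** *The target is the unique MIPS solution. If $\eta$ is small enough, then with probability at least $1-n^{-4}$ over a Gaussian $g$, the order of the $n+1$ points along $\sigma g$ is their order by height.*

*Proof* The inner product $q^\top\psi(z)$ is a fixed positive multiple of $(1+\eta^3z^\top e_1)/\sqrt{1+\eta^4\|z\|^2}$. Every data point has $z^\top e_1\le0$, so only $z=0$ attains the maximum.

Fix $g$ and let $\eta\to0$. The quantity $\eta^{-2}g^\top(\psi(z)-e_d)$ equals $g^\top z+O(\eta^2)$ for a data point and $g^\top e_1/\eta+O(1)$ for the query. For almost every $g$, the two orders therefore agree for all small $\eta$. Hence the probability that they agree tends to $1$. □

We always choose such an $\eta$. The *ideal process* follows the query through a rule sequence $(g_i,\beta_i)_{i\le k}$, using the orders given by the heights. Let $E$ be the set of sequences for which it ends in a leaf containing the target. By Lemma 1, for each tree of a faithful forest,

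$$\Pr\big(\text{exactly one of “the tree succeeds” and “its rule sequence is in }E\text{” holds}\big)\le n^{-3}. \tag{2}$$

Put $\tilde\beta_i=\beta_i$ if $g_i^\top e_1<0$, and $\tilde\beta_i=1-\beta_i$ otherwise. These variables are independent, uniform on $[1/4,3/4]$, and independent of the directions. Until the leaf is reached, step $i$ keeps the $n_i$ highest data points of the current node, where $|n_i-\tilde\beta_in_{i-1}|\le1$. By induction,

$$|n_i-\nu_i|\le4,\qquad\text{where }\nu_i=n\tilde\beta_1\cdots\tilde\beta_i .$$

(In this recursion the size at step zero is $n$, not the leaf size.) Let $A_i$ be the number of decoys that are higher than the screen for each of $g_1,\dots,g_i$, so $A_0=m$. Both $\nu_i$ and $A_i$ are defined for all $0\le i\le k$.

**Lemma 2** *(i) If $12A_i\le\nu_i$ for all $0\le i\le k$, then $E$ occurs.*

*(ii) Let $t\le k$ be a stopping time. On the event $A_t>\nu_t+4$, the conditional probability of $E$ given the first $t$ rules is at most $(n_0+4)\nu_t^{-7/8}$.*

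*Proof* (i) We show by induction that the node after $i$ steps consists of the target, the $A_i$ counted decoys, and screen points. Suppose this node has $l>n_0$ points. If $A_i\ge1$, then $l\ge12A_i-4\ge4(A_i+1)$. The bound $l\ge4(A_i+1)$ also holds if $A_i=0$. Both children thus have at least $A_i+1$ points. So all points above the screen are kept, and all points below it are discarded.

(ii) If the leaf is reached by step $t$, then $\nu_t\le n_0+4$ and the bound is trivial. Otherwise, the node after step $t$ has no screen point. Indeed, if a screen point had survived, so would all $A_t$ counted decoys, but the node has at most $\nu_t+4$ points.

It now suffices to show that, from a node of $l$ points consisting of the target and decoys, the success probability is at most $\big((n_0+4)/(l+4)\big)^{7/8}$. We use induction on $l$, the case $l\le n_0$ being trivial.

The split depends only on $\beta$ and the numbers $g^\top y_j$. The side taken by the query depends only on $\sigma$. So, given the split, the query follows the target with probability $1/2$.

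Suppose the target has rank $zl+1$ along $g$. Put $\phi=\beta$ if $\beta>z$, and $\phi=1-\beta$ otherwise. The target's child has size $l'\ge\phi l-1$, so $l'+4\ge\phi(l+4)$. As a function of $z$, the mean $\mathbb E_\beta\,\phi^{-7/8}$ decreases on $[1/4,1/2]$, increases on $[1/2,3/4]$, and is constant on either side. Hence

$$\tfrac12\,\mathbb E\,\phi^{-7/8}\le\int_{1/4}^{3/4}\beta^{-7/8}\,d\beta=8\big((3/4)^{1/8}-(1/4)^{1/8}\big)=0.990\ldots<1,$$

which completes the induction. □

### 3.2 Lower bound on the number of directions

We state lower bounds for a uniformly random rotation of an instance. For each forest, the bound then holds for some fixed rotation. The law of RPTB is rotation invariant, so for RPTB it holds for the instance itself.

**Theorem 1** *Let $d\ge3$ and $2\le L\le n$. There is an instance of unit vectors with $p\ge1/L$ such that every faithful forest with $N$ trees and at most $M$ distinct directions succeeds on a random rotation of it with probability at most*

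$$C\left(\frac{M}{L\log n}+\frac{N}{n^{0.86}}\right).$$

*Proof* Let $m=\lceil n^{0.99}\rceil$. Let $t_0=\Theta(\log n)$ be the largest even integer with $4^{t_0}\le n/(12m)$. Take

$$a=1,\qquad \epsilon=\frac{16}{Lt_0}\le1,\qquad y_j=\epsilon(1+j/m)e_2 .$$

First we bound $p$. A direction with $\epsilon\sigma g^\top e_2<-|g^\top e_1|$ puts every decoy below the screen. It has probability $\pi^{-1}\arctan\epsilon\ge\epsilon/4$. Since $\nu_i\ge12m$ for $i\le t_0$, Lemma 2(i) shows that one such direction among the first $t_0$ implies $E$. Thus $\Pr(E)\ge1-e^{-4/L}\ge1.7/L$, and (2) gives $p\ge1/L$.

Next, call $g$ *exceptional* if $|g^\top e_1|\le2\epsilon|g^\top e_2|$. This has probability at most $2\epsilon$. Rotating the instance at random is the same as rotating the forest, which keeps it faithful. After the rotation, the forest contains an exceptional direction with probability at most $2\epsilon M$.

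If a rule sequence has no exceptional direction, then $A_i=m$ for all $i$. Let $t$ be the first step with $\nu_t<m-4$. It exists because $\nu_k\le1$, and it satisfies $\nu_t\ge(m-4)/4$. Lemma 2(ii) gives

$$\Pr(E\text{ and }A_t=m)=O(m^{-7/8})=O(n^{-0.86}).$$

The theorem follows from (2) and a union bound over the trees. □

The proof also shows that RPTB does not boost a good success probability in the usual way. Take $L=2$, so that $N$ independent trees fail with probability at most $2^{-N}$. A bucket of $c\log n$ independent directions has no exceptional member with probability $e^{-O(c)}$. For fixed $c$, the failure probability of RPTB therefore stays above $e^{-O(c)}-o(1)$ for all $N\le n^{0.85}$.

One might try to repair RPTB by choosing directions from the bucket more cleverly, or by letting the trees vote. The next bound does not assume faithfulness. Call a method *order-based* if it draws $M$ directions independently of the instance, learns only the order of the $n+1$ projections on each, and outputs a set of candidates.

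**Theorem 2** *Let $d\ge3$ and $2\le L\le n$. For every order-based method with $M$ directions and at most $R$ candidates, there is an instance of unit vectors with $p\ge1/L$ on which $x^*$ is a candidate with probability at most $CM/(\sqrt L\log n)+R/n^{0.99}$.*

*Proof* Use the previous instance with $\epsilon=32/(\sqrt L\,t_0)$, and negate $y_1,\dots,y_{j_0}$, where $j_0$ is uniform in $\{0,\dots,m\}$. By Lemma 2(i), $E$ occurs if one group of decoys falls below the screen in the first $t_0/2$ steps and the other group does so in the next $t_0/2$. Hence $\Pr(E)\ge(1-e^{-4/\sqrt L})^2\ge1.7/L$, and $p\ge1/L$ for every $j_0$.

Label the target and the decoys $0,\dots,m$ by increasing $e_2$-coordinate, so that the target has label $j_0$. For a direction that is not exceptional, the order of the labels by height does not depend on $j_0$. After a random rotation, the method therefore succeeds with probability at most $M(2\epsilon+n^{-4})+R/(m+1)$. Some fixed $j_0$ and rotation satisfy the same bound. □

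## 4 RPT with a mixed bucket: RPTM

The bucket fails above because it misses a rare direction. Sums of bucket vectors supply exponentially many directions, and their projections need no further inner products. Algorithm 1 gives the resulting scheme, which we call RPTM.

---

**Algorithm 1** Choosing the rules of an RPTM forest

**Input:** number of trees $N$, integer $s\ge1$

1. Draw a bucket $g_1,\dots,g_M$ of $M=sk$ independent standard Gaussian vectors.
2. **For** each tree, independently:
   - Draw a uniformly random map $\lambda:[M]\to[k]$ that takes each value exactly $s$ times.
   - Draw independent uniform signs $\tau_1,\dots,\tau_M$.
   - At every node of level $i$, use the direction $U_i=s^{-1/2}\sum_{j:\lambda(j)=i}\tau_jg_j$ and a fractile $\beta_i$, drawn independently and uniformly from $[1/4,3/4]$.

---

Given $\lambda$ and $\tau$, the vectors $U_1,\dots,U_k$ are independent standard Gaussians. So RPTM is faithful, and its rank is at most $M$. Routing a query takes $M$ inner products in total and $O(M)$ scalar operations per tree.

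**Theorem 3** *Let $2\le L\le n$. In every dimension, on every instance with $p\ge1/L$, an RPTM forest of $N$ trees fails with probability at most*

$$e^{-Np/2}+\frac{10^6\lceil\ln L\rceil}{s}.$$

We deduce this from a statement that does not mention trees.

**Theorem 4** *Let $f:(\mathbb R^d)^k\to[0,1]$ be measurable with Gaussian mean $p\ge e^{-J}$, where $J\ge1$ is an integer. With the notation of Algorithm 1, put*

$$F(g_1,\dots,g_M)=\mathbb E_{\lambda,\tau}f(U_1,\dots,U_k).$$

*If $\delta=J(k+J)/M\le10^{-5}$, then $\mathbb EF=p$ and $\operatorname{Var}F\le10^5\delta p^2$.*

*Proof of Theorem 3* Let $f(U)$ be the probability, over the fractiles, that a tree with level directions $U$ succeeds. Given the bucket, the trees succeed independently with probability $F$.

Take $J=\lceil\ln L\rceil\le k$, so that $\delta\le2J/s$. We may assume $s\ge10^6J$, as otherwise the bound is trivial. Theorem 4 and Chebyshev's inequality give $\Pr(F<p/2)\le8\cdot10^5J/s$. When $F\ge p/2$, all trees fail with probability at most $e^{-Np/2}$. □

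We recall some Gaussian analysis (O'Donnell 2014, Chap. 11). Write $f^{(D)}$ for the part of the Hermite expansion of $f$ of degree $D$. The noise operator is

$$T_\rho f(x)=\mathbb Ef\big(\rho x+\sqrt{1-\rho^2}\,Z\big)=\sum_D\rho^Df^{(D)}(x),$$

where $Z$ is standard Gaussian. Nelson's (1973) inequality states that $\|T_\rho\varphi\|_u\le\|\varphi\|_2$ whenever $u\ge2$ and $\rho^2(u-1)\le1$. It extends to functions with values in a Hilbert space, since $|T_\rho\varphi|\le T_\rho|\varphi|$.

If $\varphi$ has no terms of degree $0$ or $1$, then under the same conditions

$$\|T_\rho\varphi\|_u\le\|T_{\rho\sqrt{u-1}}\,\varphi\|_2\le\rho^2u\,\|\varphi\|_2 . \tag{3}$$

Hypercontractivity alone would give Theorem 4 with $kJ^2$ in place of $J(k+J)$. The next lemma removes the extra factor by using the average over levels.

**Lemma 3** *Let $r\ge2$ be even, let $\rho^2r\le1$, and put $K=9\rho^2\sqrt{r(k+r)}$. For each $\mathbf i\in[k]^b$, let $h_{\mathbf i}$ be a function on $(\mathbb R^d)^b$ with values in a fixed separable Hilbert space. Suppose that $\|h_{\mathbf i}\|_2\le1$ and that each Hermite term of $h_{\mathbf i}$ has degree at least $2$ in each of the $b$ arguments. Then, for independent standard Gaussian vectors $Y_{j,i}$,*

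$$\Big\|\sum_{\mathbf i\in[k]^b}(T_\rho h_{\mathbf i})(Y_{1,i_1},\dots,Y_{b,i_b})\Big\|_r\le K^b .$$

*Proof* We use induction on $b$, the case $b=0$ being trivial. Group the terms by $i_b=i$. The sum becomes $\sum_{i\le k}\xi_i$, where $\xi_i=(T_\rho\varphi_i)(Y_{b,i})$ and $\varphi_i$ is a function of the last argument, determined by the $Y_{j,\cdot}$ with $j<b$.

Let $\alpha_i$ be the $L^2$ norm of $\varphi_i$. The square-integrable functions of the last argument form a Hilbert space, so the induction hypothesis gives $\|\alpha_i\|_r\le K^{b-1}$.

Condition on the $Y_{j,\cdot}$ with $j<b$. The $\xi_i$ are then independent and centered, and (3) gives $\mathbb E|\xi_i|^u\le(\rho^2u\alpha_i)^u$ for $2\le u\le r$. Expand $|\sum_i\xi_i|^r$ into products of $r/2$ inner products. A product in which some index occurs exactly once has mean zero. So, conditionally,

$$\mathbb E\Big|\sum_i\xi_i\Big|^r\le\sum_{u\in\mathcal U}\frac{r!}{u_1!\cdots u_k!}\prod_i(\rho^2u_i\alpha_i)^{u_i}.$$

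Here $\mathcal U$ is the set of vectors in $\{0,2,3,\dots\}^k$ with sum $r$, and $0^0=1$.

Now remove the conditioning. Hölder's inequality gives $\mathbb E\prod_i\alpha_i^{u_i}\le K^{(b-1)r}$. Using $u^u\le e^uu!$ and $r!\le r^r$, we get

$$\Big\|\sum_i\xi_i\Big\|_r\le e\rho^2rK^{b-1}|\mathcal U|^{1/r}.$$

For $0<x\le1/2$,

$$|\mathcal U|\le x^{-r}(1+x^2+x^3+\cdots)^k\le x^{-r}e^{2kx^2}.$$

The choice $x=\frac12\sqrt{r/(k+r)}$ gives $|\mathcal U|^{1/r}\le2\sqrt{e(k+r)/r}$. Since $2e^{3/2}<9$, the lemma follows. □

*Proof of Theorem 4* Clearly $\mathbb EF=p$. For $B\subseteq[M]$, let $F_B$ collect the Hermite terms of $F$ that involve exactly the vectors $g_j$ with $j\in B$. The function $F$ is symmetric in its arguments, so

$$\operatorname{Var}F=\sum_{b\ge1}\binom Mb\|F_{[b]}\|_2^2 . \tag{4}$$

It is also even in each argument, so every term of $F_B$ has degree at least $2$ in each $g_j$ with $j\in B$. Note that $J/s\le\delta$.

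*Terms with $b\ge J$.* These have degree at least $2J$. Arrange the bucket as $s$ blocks $G_1,\dots,G_s\in(\mathbb R^d)^k$, and let

$$H=\mathbb E_{\tau\in\{\pm1\}^s}\,f\Big(s^{-1/2}\sum_t\tau_tG_t\Big).$$

Two sign vectors $\tau,\tau'$ give standard Gaussian arguments with correlation $s^{-1}\sum_t\tau_t\tau'_t$. Let $\bar\tau$ be the mean of $s$ uniform signs. For $D\ge2J$,

$$\|H^{(D)}\|_2^2=\|f^{(D)}\|_2^2\;\mathbb E\bar\tau^D\le\|f^{(D)}\|_2^2\,\frac{(2J-1)!!}{s^J}\le\|f^{(D)}\|_2^2\,(J/s)^J .$$

The function $F$ is an average of copies of $H$ with permuted and negated arguments. These operations preserve degrees and norms. Since $\|f\|_2^2\le p\le e^Jp^2$, the terms with $b\ge J$ contribute at most $p^2(e\delta)^J$ to (4).

*Terms with $1\le b<J$.* Assume $F_{[b]}\ne0$ and let $h=F_{[b]}/\|F_{[b]}\|_2$. Then

$$\|F_{[b]}\|_2=\mathbb E\big[f(U)\,h(g_1,\dots,g_b)\big].$$

As $h$ is even in each argument, we may set all signs to $+1$.

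Put $\rho=\sqrt{b/s}$, and let $Y_{j,i}$ and $Z_j$ be independent standard Gaussian vectors. Given $\lambda$, the tuple $(U,g_1,\dots,g_b)$ has the same covariances, and hence the same law, as

$$U'_i=b^{-1/2}\sum_{j\le b}Y_{j,i},\qquad g'_j=\rho Y_{j,\lambda(j)}+\sqrt{1-\rho^2}\,Z_j .$$

The point of this representation is that $U'$ does not depend on $\lambda$. Averaging over $Z$ and $\lambda$ gives $\|F_{[b]}\|_2=\mathbb E[f(U')W]$, where

$$W=\sum_{\mathbf i\in[k]^b}\Pr\big(\lambda(1)=i_1,\dots,\lambda(b)=i_b\big)\,(T_\rho h)(Y_{1,i_1},\dots,Y_{b,i_b}).$$

Each probability here is at most $(s/(M-b))^b\le(2/k)^b$.

Let $r=2\lceil J/b\rceil$. Then $2J\le br\le4J$ and $\rho^2r\le4J/s\le1$. Hölder's inequality and Lemma 3 give

$$\|F_{[b]}\|_2\le p^{1-1/r}\|W\|_r\le p\,e^{b/2}(2K/k)^b .$$

Using $\binom Mb\le(eM/b)^b$, $M=sk$ and $k+r\le4(k+J)$, we obtain

$$\binom Mb\|F_{[b]}\|_2^2\le p^2\left(\frac{324e^2\,br(k+r)}{M}\right)^b\le p^2(4\cdot10^4\delta)^b .$$

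Together, the two ranges give $\operatorname{Var}F\le p^2\sum_{b\ge1}(4\cdot10^4\delta)^b\le10^5\delta p^2$. □

## 5 Optimality of RPTM

When $d\ge k$, a faithful forest has rank at least $k$. We show that any rank of order below $k\log L$ must be paid for with extra trees.

**Theorem 5** *Let $d\ge\sqrt n$, $2\le L\le n$ and $M\ge k$. There is an instance of unit vectors with $p\ge1/L$ such that every faithful forest with $N$ trees and rank at most $M$ succeeds on a random rotation of it with probability at most*

$$0.01+C\,Np\,L^{-c_0k/M}.$$

The idea is as follows. Projection on a random $M$-dimensional subspace changes the relative scale of one coordinate by about $M^{-1/2}$, and all trees share this distortion. We construct an instance whose log success probability has slope of order $\sqrt{k\log L}$ in that scale.

### 5.1 An instance with a sharp threshold

Let $\Psi$ be the distribution function of a standard normal variable $Z$. Define

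$$\mu(a)=-\mathbb E\ln\Psi(a|Z|),\qquad \mu=\mu(1)=1-\ln2,\qquad\kappa=-\mathbb E\ln\tilde\beta_1=0.738\ldots$$

For $1\le a\le2$,

$$-\mu'(a)\ge\mathbb E\big[|Z|\,\Psi'(2Z)\big]=\frac1{5\pi}>\frac1{16}. \tag{5}$$

Let $t^*=(\ln n)/\kappa$, so that $k/3\le t^*\le k$. Let

$$m=\big\lfloor e^{\mu t^*-7\sqrt k}\big\rfloor .$$

For large $n$ we have $1\le m\le n^{0.42}\le d-2$. Use the construction of Sect. 3.1 with $y_j=e_{j+1}$. Write $E_a$ for the event $E$ with parameter $a$, and put $p_a=\Pr(E_a)$.

**Lemma 4** *We have $p_1\ge0.65$. Moreover, $p_{1+\Delta}\le C_1e^{-c_1\Delta^2k}$ for $0\le\Delta\le1$, with $c_1\le1$.*

*Proof* Put $\Pi_i=\prod_{j\le i}\Psi(a|g_j^\top e_1|)$. Given the first coordinates of the directions and the fractiles, $A_i$ is binomial with parameters $m$ and $\Pi_i$. Also, $A_i/(m\Pi_i)$ is a nonnegative martingale with mean $1$. The sequences $\ln\Pi_i$ and $\ln\nu_i$ are random walks with drifts $-\mu(a)$ and $-\kappa$. The increments of each lie in an interval of length at most $\ln3$.

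First let $a=1$. The martingale stays below $8$ with probability at least $7/8$. By Kolmogorov's inequality, each walk stays within $3\sqrt k$ of its mean up to time $k$ with probability at least $8/9$. So with probability at least $0.65$, for all $i\le k$,

$$A_i\le8e^{\mu(t^*-i)-4\sqrt k},\qquad \nu_i\ge e^{\kappa(t^*-i)-3\sqrt k}.$$

For $i\le t^*$ this gives $12A_i\le\nu_i$, since $\mu<\kappa$. For $i>t^*$ it gives $A_i=0$. Lemma 2(i) proves the first claim.

Now let $a=1+\Delta$ and $D=\Delta t^*/16$. We show that

$$p_a\le4e^{-D^2/(400k)}+4e^{-D/2}+(n_0+4)e^{-7D/64}. \tag{6}$$

This implies the second claim, because $\Delta k/48\le D\le k$. We may assume $D\ge20\sqrt k$, since otherwise the first term exceeds $1$.

Let $t=\lfloor t^*-D/4\rfloor$. By the choice of $t$ and by (5),

$$0.18D\le\mathbb E\ln\nu_t\le0.19D+1,\qquad \mathbb E\ln(m\Pi_t)\ge D-7\sqrt k-1\ge0.6D .$$

By Hoeffding's inequality, both logarithms are within $D/20$ of their means, except with probability at most $4e^{-D^2/(400k)}$. In that case,

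$$e^{D/8}\le\nu_t\le e^{D/4+1},\qquad m\Pi_t\ge e^{D/2}.$$

Chebyshev's inequality then gives $A_t\ge e^{D/2}/2>\nu_t+4$, except with conditional probability at most $4e^{-D/2}$. Lemma 2(ii) gives (6). □

### 5.2 Lower bound on the rank

*Proof of Theorem 5* Put $\ell=\ln L$. We may assume $\ell\le c_1k/8$. Otherwise we use the instance for $\ell=c_1k/8$, which only changes $c_0$, since $\ln L\le k$.

We may also assume $L\ge\max(C_1,16)$ and $M\le k\ell$. In the remaining cases $L^{c_0k/M}$ is bounded, and the union bound $Np$ proves the theorem for the instance with $a=1$.

*Step 1: choosing the instance.* Let

$$\Delta=\sqrt{\frac{2\ell}{c_1k}}\le\frac12,\qquad\gamma=\frac{\ell}{4\Delta}=\sqrt{\frac{c_1k\ell}{32}},\qquad\theta=\frac{\gamma}{4M}\le\Delta .$$

By Lemma 4, the sequence $p_1,p_{1+\theta},p_{1+2\theta},\dots$ first falls below $2/L$ after at most $2\Delta/\theta$ steps. By then it has dropped by a factor of at least $L/4\ge e^{\ell/2}$. So one of these steps starts at a value $a\ge1$ with

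$$p_a\ge2/L,\qquad p_{a+\theta}\le e^{-\gamma\theta}p_a . \tag{7}$$

We use the instance with this $a$. By (2), it has $p\ge p_a/2\ge1/L$.

*Step 2: the joint law of one tree and the span.* Let $V$ be an $M$-dimensional subspace containing all directions of the forest. Apply the random rotation to the forest and to $V$, keeping the instance fixed.

Fix a path in a tree. Its rules are independent and uniform. Given these rules, the law of $V$ is invariant under all rotations that fix their $k$ directions. So $V$ is uniform among the $M$-dimensional subspaces containing those directions.

Up to the lengths of the directions, the rules and $V$ therefore have the joint law of

$$(g_i,\beta_i)_{i\le k}\quad\text{and}\quad\operatorname{span}(g_1,\dots,g_M),$$

where $G=(g_1,\dots,g_M)$ is a standard Gaussian matrix. Summing over paths as in Sect. 2.3, the same holds for the rule sequence of the query in any one tree.

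*Step 3: typical subspaces.* Let $Y$ be $d$ times the squared length of the projection of $e_1$ on $V$. Then $Y/d$ has the Beta$(M/2,(d-M)/2)$ law, so $Y$ has mean $M$ and variance at most $2M$. Call $V$ *typical* if $Y\ge M-20\sqrt M$. It is atypical with probability at most $1/200$.

Let $X=\sum_{i\le M}(g_i^\top e_1)^2$. Then $X\ge s_{\min}(G)^2Y/d$, where $s_{\min}$ denotes the least singular value. We use the bound

$$\Pr\big(s_{\min}(G)\le\sqrt d-\sqrt M-z\big)\le e^{-z^2/2}\qquad(z>0)$$

of Davidson and Szarek (2001, Theorem II.13), with $z=\sqrt{d/(16M)}$. Since $M\le k^2$ and $d\ge\sqrt n$, it gives $s_{\min}(G)^2\ge d(1-M^{-1/2})$, except with probability at most $n^{-3}$. Outside this event, a typical $V$ implies $X\ge M-21\sqrt M$.

*Step 4: change of measure.* Let $u=\ln((a+\theta)/a)\le\theta$. Let $\Pr'$ be the law under which the first coordinates of $g_1,\dots,g_M$ have standard deviation $e^u$, with all else unchanged. The heights depend on the first coordinate only through its sign and through $a|g^\top e_1|$. Hence $\Pr'(E_a)=p_{a+\theta}$.

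We have $u-u^2\le(1-e^{-2u})/2\le u$. So, when $X\ge M-21\sqrt M$,

$$\ln\frac{d\Pr}{d\Pr'}=Mu-\frac{1-e^{-2u}}{2}X\le Mu^2+21u\sqrt M\le2M\theta^2+111 .$$

Combining this with (7) and Step 3,

$$\Pr(E_a,\ V\text{ typical})\le e^{111}e^{2M\theta^2-\gamma\theta}p_a+n^{-3}\le2e^{111}p\,L^{-c_1k/(256M)}+n^{-3}.$$

The event that $V$ is typical is common to all trees. By (2) and a union bound, the forest succeeds with probability at most

$$\frac1{200}+N\left(2e^{111}p\,L^{-c_1k/(256M)}+2n^{-3}\right).$$

The last term is absorbed into the constant, because $pL^{-k/M}\ge L^{-2}\ge n^{-2}$. □

We can now answer both questions of the introduction. The costs of a scheme are measured over its forests of at most $\lceil\Lambda L\rceil$ trees.

**Corollary 1** *Let $n$ be large and $2\le L\le n^{0.85}$. Among schemes that match $L$ independent trees:*

*(i) for $d\ge3$, the least possible number of distinct directions is $\Theta(L\log n)$, attained by RPTS;*

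*(ii) for $d\ge\sqrt n$, the least possible rank is $\Theta(\log L\log n)$, attained by RPTM.*

*The implied constants depend only on $n_0$ and $\Lambda$.*

*Proof* (i) RPTS has independent trees and at most $\lceil\Lambda L\rceil k$ directions. Conversely, in Theorem 1 we have $N=O(L)=o(n^{0.86})$, so success probability $1/2$ forces $M=\Omega(L\log n)$.

(ii) With $s=10^7\lceil\ln L\rceil$, Theorem 3 bounds the failure probability by $e^{-1}+0.1<1/2$. Conversely, in Theorem 5 we have $Np\le\Lambda+1$, so success probability $1/2$ forces $L^{c_0k/M}=O(1)$. This means $M=\Omega(k\log L)$. □

## 6 Conclusions

We have determined, up to constant factors, how much the trees of a faithful forest can share. A common bucket of directions gives no asymptotic saving over RPTS in the worst case, although each of its trees is as good as an RPT. Signed sums reduce the dependence on the number of trees from linear to logarithmic, and in high dimension no faithful scheme does better.

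The results have limitations. The hard instances are nearly degenerate, so they do not conflict with the good performance of RPTB reported on real data. Our constants are far from optimized, and we have not evaluated RPTM experimentally. The lower bounds concern directions and rank, and do not bound running time or bits of storage. They also do not cover directions learned from the data.

Two questions remain. First, Theorem 5 shows that rank $sk$ can increase the required number of trees by a factor $L^{\Omega(1/s)}$. Does RPTM lose only $L^{O(1/s)}$ when $s$ is much smaller than $\log L$? Second, can $\sqrt L$ in Theorem 2 be replaced by $L$?
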